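# Nonexistence of optimal feedback controls for SPDE in noncompact Gelfand triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPDEs with locally monotone coefficients are known to have optimal controls among feedbacks with prescribed Lipschitz constants in time and state, provided the embedding in the Gelfand triple is compact. We show that this hypothesis cannot be removed. For a linear equation with nonpositive self-adjoint drift and additive noise, all coercive quadratic tracking problems have an optimal feedback if and only if the embedding is compact. Nonexistence extends to locally monotone equations that have a nonlinear analogue of a Weyl sequence. Examples are semilinear and nonlocal parabolic equations on $\mathbb R^d$ and the Navier–Stokes equation on $\mathbb R^2$, with additive noise. In these results the control is weighted by a suitably chosen operator. If the noise and the initial state vanish and the self-adjoint drift has no eigenvalues, as for the heat equation on $\mathbb R^d$, then existence fails even with constant weights, for a suitable smooth target.

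## 1 Introduction

Consider a Gelfand triple $V\subset H\subset V'$, where $H\neq\{0\}$ is a real separable Hilbert space and $V$ is a separable reflexive Banach space. The inclusions are dense and continuous, but need not be compact. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, $\langle\cdot,\cdot\rangle$ for the duality, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let $W$ be a cylindrical Wiener process in a separable Hilbert space $U$, on a filtered probability space satisfying the usual conditions. On $\mathbb T=[0,T]$ we study
$$du=\big(A(t,u)+\Phi(t,u)\big)dt+\Xi(t,u)\,dW,\qquad u(0)=u_0. \tag{1.1}$$
Given $\eta,\lambda,\alpha>0$, the set $\mathcal U$ of admissible controls consists of the nonrandom maps $\Phi:\mathbb T\times H\to H$ with
$$\|\Phi(0,0)\|^2\le\eta,\qquad \|\Phi(t,x)-\Phi(s,x')\|^2\le\lambda|t-s|^2+\alpha\|x-x'\|^2. \tag{1.2}$$

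Lisei [5] proved the existence of optimal feedbacks for the stochastic Navier–Stokes equation. Coayla-Teran, Dias de Magalhães and Ferreira [3] obtained an optimal control in $\mathcal U$ for locally monotone equations and weakly lower semicontinuous costs. Later, Cipriano and Pereira [2] treated second grade fluids, and Zong [12] treated fully locally monotone coefficients. Both abstract theorems, [3] and [12], assume that $V\subset H$ is compact, which excludes equations on the whole space.

One might expect this assumption to be technical. The well-posedness theorem of Liu and Röckner [6] does not use it, and $\mathcal U$ is weakly sequentially compact without it. Moreover, coercive linear-quadratic problems have optimal open-loop controls in any triple. We prove that it is nevertheless needed, for all values of $T,\eta,\lambda,\alpha$.

* Under conditions (A1)–(A5) below and the Weyl-type conditions (W1)–(W2), for every initial state there is a coercive quadratic tracking cost with no minimizer in $\mathcal U$ (Theorem 2.2).
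* For a nonpositive self-adjoint drift and additive noise, compactness is necessary and sufficient for the conclusion of [3] (Theorem 2.3).
* If this drift has no eigenvalues, $\Xi=0$ and $u_0=0$, then a tracking cost with constant weights and a terminal term can already fail to have a minimizer (Theorem 2.4).

The reason is that (1.2) allows the control to change faster when the state moves faster. A controller can therefore push an otherwise useless component of the state and read it as a clock. Without compactness the clock can be moved off to infinity. It then disappears from the weak limit, and the remaining control changes too fast to be admissible.

We know of no earlier counterexample for the class (1.2). Lü, Wang and Zhang [7, Example 6.2] give a solvable linear-quadratic problem with random coefficients and no optimal linear feedback operator, but no common bound on the gains is imposed there. Several of our tools are borrowed. The use of the state to carry information goes back to Witsenhausen [11]. Lemma 2.5 is a case of Simons' inequality [10]. The multiplier in Theorem 2.4 is in the spirit of the S-procedure, where shifts to infinity were used by Megretski and Treil [8].

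The rest of this section gives the standing assumptions. Section 2 contains the main results, and Section 3 applies them to specific equations.

The maps $A:\mathbb T\times V\times\Omega\to V'$ and $\Xi:\mathbb T\times V\times\Omega\to L_2(U;H)$ are progressively measurable. We fix $\theta,K>0$ and $\beta\ge0$, and put
$$N(v)=K(1+\|v\|_V^2)(1+\|v\|^\beta).$$
Throughout the paper, $u_0\in L^{\beta+2}(\Omega,\mathcal F_0;H)$ and the following hold for all $(t,\omega)$ and all $v,v_1,v_2\in V$.

**A1)** (Hemicontinuity) $\langle A(t,v_1+sv_2),v\rangle$ is continuous in $s\in\mathbb R$.

**A2)** (Local monotonicity) $2\langle A(t,v_1)-A(t,v_2),v_1-v_2\rangle\le-\theta\|v_1-v_2\|_V^2+N(v_2)\|v_1-v_2\|^2$.

**A3)** (Coercivity) $2\langle A(t,v),v\rangle\le-\theta\|v\|_V^2+K(1+\|v\|^2)$.

**A4)** (Growth) $\|A(t,v)\|_{V'}^2\le N(v)$.

**A5)** (Noise) $\|\Xi(t,0)\|_2^2\le K$ and $\|\Xi(t,v_1)-\Xi(t,v_2)\|_2^2\le K\|v_1-v_2\|^2$.

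The negative term in (A2) plays the role of conditions (C3)–(C4) of [3]. The noise is *additive* if $\Xi$ does not depend on $v$. We often omit the argument $t$, and $c,C$ denote positive constants that may change from line to line.

**Definition 1.1.** A solution of (1.1) is an adapted process $u\in L^2(\Omega\times\mathbb T;V)$, with continuous paths in $H$, which a.s. satisfies the integrated equation in $V'$ for all $t\in\mathbb T$.

**Theorem 1.1** (Liu–Röckner). *For each $\Phi\in\mathcal U$, equation (1.1) has a unique solution $u_\Phi$. Put $\phi_\Phi(t)=\Phi(t,u_\Phi(t))$. Then*
$$C_0:=\sup_{\Phi\in\mathcal U}\mathbb E\int_0^T\big(N(u_\Phi)+\|u_\Phi\|^2+\|\phi_\Phi\|^2\big)dt<\infty. \tag{1.3}$$

**Proof:** Apply [6, Theorem 1.1] to the drift $A+\Phi$. The estimate follows from Itô's formula for $\|u_\Phi\|^2$ and $\|u_\Phi\|^{\beta+2}$, as in [6, Lemmas 2.1 and 2.2]. It is uniform in $\Phi$ because $\|\Phi(t,x)\|\le\sqrt\eta+\sqrt\lambda\,T+\sqrt\alpha\,\|x\|$. $\Box$

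## 2 The control problem and main results

As in [3], a *cost* is a functional
$$\mathcal J(\Phi)=\mathbb E\int_0^T\big(\mathcal L(t,u_\Phi)+\mathcal K(\phi_\Phi)\big)dt+\mathbb E\,\mathcal H(u_\Phi(T)). \tag{2.1}$$
Here $\mathcal L,\mathcal K,\mathcal H$ are nonnegative Borel functions. The maps $\mathcal K,\mathcal H$ on $H$ and $u\mapsto\int_0^T\mathcal L(t,u)dt$ on $L^2(\mathbb T;V)$ are weakly sequentially lower semicontinuous. An *optimal control* is a minimizer of $\mathcal J$ in $\mathcal U$.

A *tracking cost* is the special case
$$\mathcal J(\Phi)=\mathbb E\int_0^T\big(q\|u_\Phi-z\|^2+(R\phi_\Phi,\phi_\Phi)\big)dt, \tag{2.2}$$
where $q>0$, the target $z\in C^\infty(\mathbb T;V)$ is nonrandom, and $R\ge qI$ is bounded and self-adjoint on $H$.

Our first lemma says that approximate solutions are close to solutions.

**Lemma 2.1.** *Let $\Phi_j\in\mathcal U$, $u_j=u_{\Phi_j}$ and $\phi_j=\phi_{\Phi_j}$. Let $v_j\in L^2(\Omega\times\mathbb T;V)$ satisfy $dv_j=f_jdt+\sigma_jdW$ and $v_j(0)=u_0$, where $f_j,\sigma_j$ are progressively measurable and square integrable in $V'$ and $L_2(U;H)$. Suppose that $\sup_j\mathbb E\int_0^TN(v_j)dt<\infty$ and*
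$$\|f_j-A(v_j)-\phi_j\|_{V'}+\|\sigma_j-\Xi(v_j)\|_2\le C\|u_j-v_j\|+\rho_j,\qquad \mathbb E\int_0^T\rho_j^2dt\to0 .$$
*Then $\|(u_j-v_j)(T)\|^2+\int_0^T\|u_j-v_j\|_V^2dt\to0$ in probability.*

**Proof:** Put $d_j=u_j-v_j$. By Itô's formula, (A2), (A5) and Young's inequality, the drift of $\|d_j\|^2$ is at most
$$-\tfrac\theta2\|d_j\|_V^2+(N(v_j)+C)\|d_j\|^2+C\rho_j^2 .$$
Multiply $\|d_j\|^2$ by the decreasing process $E_j(t)=\exp(-\int_0^t(N(v_j)+C)ds)$. Localization and Fatou's lemma give
$$\mathbb E\Big[E_j(T)\Big(\|d_j(T)\|^2+\tfrac\theta2\int_0^T\|d_j\|_V^2dt\Big)\Big]\le C\,\mathbb E\int_0^T\rho_j^2dt .$$
The claim follows because $1/E_j(T)$ is bounded in probability. $\Box$

The next theorem is essentially the result of [3]. We include the proof because our hypotheses are phrased differently.

**Theorem 2.1.** *If $V\subset H$ is compact, every cost (2.1) has an optimal control.*

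**Proof:** Take a minimizing sequence $\Phi_j$. By (1.2) and a diagonal argument on a countable dense set, we may assume that $\Phi_j(t,x)\rightharpoonup\Phi(t,x)$ for all $(t,x)$. Weak lower semicontinuity of the norm gives $\Phi\in\mathcal U$.

Since $H\subset V'$ is compact, $\rho_j=\|\Phi_j(t,u_\Phi)-\Phi(t,u_\Phi)\|_{V'}$ tends to zero pointwise, and in $L^2(\Omega\times\mathbb T)$ by dominated convergence. Apply Lemma 2.1 with $v_j=u_\Phi$. Along a subsequence, a.s., $u_j\to u_\Phi$ in $L^2(\mathbb T;V)$ and $u_j(T)\to u_\Phi(T)$. Along a further subsequence, $\phi_j\rightharpoonup\phi_\Phi$ in $H$ for a.e. $(\omega,t)$. Fatou's lemma yields $\mathcal J(\Phi)\le\liminf\mathcal J(\Phi_j)$. $\Box$

We turn to the noncompact case. Up to and including Theorem 2.2, we assume that there are $\mu\in\mathbb R$ and a sequence $(e_n)$, orthonormal in $H$ and bounded in $V$, with the following properties.

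**W1)** There are numbers $\varepsilon_n\to0$ such that, for all $t,\omega,v$,
$$|\langle A(t,v),e_n\rangle+\mu(v,e_n)|\le\varepsilon_nN(v).$$

**W2)** For fixed $t,\omega,v$ and $r,r'\in\mathbb R$, the vectors $\xi=re_m+r'e_n$ satisfy
$$\|A(t,v+\xi)-A(t,v)+\mu\xi\|_{V'}+\|\Xi(t,v+\xi)-\Xi(t,v)\|_2\to0\quad\text{as }m,n\to\infty .$$

Let $X$ be the solution of (1.1) with $\Phi=0$. Let $S_t\subset H$ be the support of the law of $X(t)$, and put $\delta(t,s)=\operatorname{dist}(S_t,S_s)$. Define
$$G_\mu h(t)=\int_0^te^{-\mu(t-s)}h(s)\,ds,\qquad b=\sqrt{\eta/2},\qquad y=G_\mu b .$$
The function $y$ will be the clock. We first find a signal that is too fast without the clock, but not with it.

**Lemma 2.2.** *There is $h\in C_c^\infty(0,T)$ with $|h|\le b$ such that, with $w=G_\mu h$, the inequality*
$$|h(t)-h(s)|^2\le\lambda|t-s|^2+\alpha\delta(t,s)^2+\alpha|w(t)-w(s)|^2 \tag{2.3}$$
*fails for some $t,s\in\mathbb T$, but holds for all $t,s\in\mathbb T$ once $\alpha|y(t)-y(s)|^2$ is added on the right.*

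**Proof:** For each $\tau$ we have $\delta(\tau,0)\le\|X(\tau)-X(0)\|$ a.s., so $\delta(\tau,0)\to0$ as $\tau\to0$. Fix $\tau\in(0,T)$ with
$$\lambda\tau^2+\alpha\delta(\tau,0)^2+\alpha b^2\tau^2e^{2|\mu|T}<b^2 .$$
Take $h_0\in C_c^\infty(0,T)$ with $0\le h_0\le b=h_0(\tau)$. Then $h_0$ violates (2.3) at $(\tau,0)$. Put
$$F(t,s)=|h_0(t)-h_0(s)|^2-\alpha|G_\mu h_0(t)-G_\mu h_0(s)|^2\le\|h_0'\|_\infty^2|t-s|^2 .$$
For $h=\kappa h_0$, inequality (2.3) reads $\kappa^2F\le\lambda|t-s|^2+\alpha\delta^2$. The numbers $\kappa\ge0$ for which this holds on all of $\mathbb T^2$ form an interval $[0,\kappa_*]$ with $\kappa_*<1$. Choose $\kappa\in(\kappa_*,1)$ with
$$(\kappa^2-\kappa_*^2)\|h_0'\|_\infty^2\le\alpha b^2e^{-2|\mu|T}.$$
Since $y'\ge be^{-|\mu|T}$, the function $h=\kappa h_0$ has both properties. $\Box$

We fix these functions $h$ and $w$. The next lemma shows that the signal alone stays a positive distance away from all admissible controls.

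**Lemma 2.3.** *We have*
$$\gamma:=\liminf_{m\to\infty}\ \inf_{\Phi\in\mathcal U}\mathbb E\int_0^T\|\phi_\Phi-he_m\|^2dt>0 .$$

**Proof:** Otherwise there are $m_j\to\infty$ and $\Phi_j\in\mathcal U$ with $\phi_j-he_{m_j}\to0$ in $L^2(\Omega\times\mathbb T;H)$. Put $\xi_j=we_{m_j}$ and $v_j=X+\xi_j$. Since $w'=h-\mu w$, the drift $f_j$ of $v_j$ satisfies
$$f_j-A(v_j)-\phi_j=-\big[A(X+\xi_j)-A(X)+\mu\xi_j\big]+(he_{m_j}-\phi_j),$$
and its diffusion coefficient is $\Xi(X)$. Also $N(v_j)\le CN(X)$. By (W2), (A4), (A5) and dominated convergence, Lemma 2.1 applies. Hence, along a subsequence, $u_j-v_j\to0$ and $\phi_j-he_{m_j}\to0$ in $H$ at almost every point of $\Omega\times\mathbb T$.

Take two such points $(\omega,t)$ and $(\omega',s)$. Apply (1.2) to $\Phi_j$ at $(t,u_j(\omega,t))$ and $(s,u_j(\omega',s))$. Since $e_{m_j}\rightharpoonup0$, the limit is
$$|h(t)-h(s)|^2\le\lambda|t-s|^2+\alpha\|X(\omega,t)-X(\omega',s)\|^2+\alpha|w(t)-w(s)|^2 .$$
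By Fubini's theorem and path continuity, this holds for all $t,s$ and all $\omega,\omega'$ in a set $\Omega_0$ of probability one. The closure of $\{X(\omega,t):\omega\in\Omega_0\}$ contains $S_t$. Thus (2.3) holds on $\mathbb T^2$, contrary to Lemma 2.2. $\Box$

A constant force in a second direction removes this obstruction.

**Lemma 2.4.** *For $m<n$ there are $\Phi_{m,n}\in\mathcal U$ whose control processes have the form $g_{m,n}e_m+be_n$, where $|g_{m,n}|\le b$ and*
$$\lim_{m\to\infty}\ \sup_{n>m}\ \mathbb E\int_0^T|g_{m,n}-h|^2dt=0 .$$

**Proof:** We use Kirszbraun's theorem: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space [1, Chapter 1].

Give $\mathbb R\times(H\times\mathbb R^2)$ the Hilbert norm $(\lambda t^2+\alpha\|\cdot\|^2)^{1/2}$. By Lemma 2.2, the function
$$g(t,x,w(t),y(t))=h(t),\qquad t\in\mathbb T,\ x\in S_t,$$
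is 1-Lipschitz. Extend it to the whole space and truncate it at $\pm b$. The map
$$I_{m,n}x=\big(x-(x,e_m)e_m-(x,e_n)e_n,\ (x,e_m),\ (x,e_n)\big)$$
is a linear isometry from $H$ into $H\times\mathbb R^2$. Since $2b^2=\eta$, the feedback
$$\Phi_{m,n}(t,x)=g(t,I_{m,n}x)\,e_m+be_n$$
belongs to $\mathcal U$. Let $u_{m,n}$ be its solution and put $g_{m,n}=g(t,I_{m,n}u_{m,n})$.

Consider any sequence of pairs $m<n$ with $m\to\infty$. Put $\xi=we_m+ye_n$ and $v=X+\xi$. Then $I_{m,n}v\to(X,w,y)$ pointwise. Since $X(t)\in S_t$ a.s., we get $g(t,I_{m,n}v)\to h$ in $L^2(\Omega\times\mathbb T)$. The drift $f$ of $v$ satisfies
$$f-A(v)-\phi_{\Phi_{m,n}}=-\big[A(X+\xi)-A(X)+\mu\xi\big]+(h-g_{m,n})e_m ,$$
and
$$|h-g_{m,n}|\le|h-g(t,I_{m,n}v)|+\sqrt\alpha\,\|u_{m,n}-v\| .$$
Lemma 2.1 applies as in the previous proof, so $u_{m,n}-v\to0$ in measure on $\Omega\times\mathbb T$. By the last inequality, $g_{m,n}\to h$ in measure. Boundedness gives convergence in $L^2$. $\Box$

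To turn these two estimates into a single cost without a minimizer, we use a case of Simons' inequality [10]. We recall the standard argument.

**Lemma 2.5.** *Let $J_1\le J_2\le\cdots$ be uniformly bounded real functions on a set, with pointwise limit $J_\infty$. If $\sup_k\inf J_k<\inf J_\infty$, there are $a_k\ge0$ with $\sum a_k=1$ such that $\sum a_kJ_k$ does not attain its infimum.*

**Proof:** Fix $\varepsilon>0$ with $\sup_k\inf J_k+\varepsilon<\inf J_\infty$. Let $\mathcal C_k$ be the set of countable convex combinations of $J_k,J_{k+1},\dots$. Choose $F_k\in\mathcal C_k$ inductively so that, with $s_k=\sum_{i<k}2^{-i}F_i$,
$$\inf(s_k+2^{1-k}F_k)\ge\sup_{F\in\mathcal C_k}\inf(s_k+2^{1-k}F)-\varepsilon2^{1-2k}.$$
Put $\bar F_k=2^{k-1}\sum_{i\ge k}2^{-i}F_i\in\mathcal C_k$. Then $\bar F_1=s_k+2^{1-k}\bar F_k$ and $\bar F_{k+1}=2\bar F_k-F_k$.

Suppose that $\bar F_1=\sum a_kJ_k$ attains its infimum at $\Phi$. The choice of $F_k$ gives $F_k(\Phi)\ge\bar F_k(\Phi)-\varepsilon2^{-k}$, and hence $\bar F_{k+1}(\Phi)\le\bar F_k(\Phi)+\varepsilon2^{-k}$. Therefore $J_k(\Phi)\le\bar F_k(\Phi)\le\inf\bar F_1+\varepsilon$ for all $k$, so that $\inf J_\infty\le\inf\bar F_1+\varepsilon$.

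On the other hand, $\bar F_1\le J_k+C\sum_{i>k}a_i$ for all $k$. Thus $\inf\bar F_1\le\sup_k\inf J_k$, which contradicts the choice of $\varepsilon$. $\Box$

Fix self-adjoint operators $0\le P_1\le P_2\le\cdots$ on $H$ which converge strongly to $I$ and are compact as maps from $V$ to $H$. Finite rank projections always qualify. We can now prove the first main result.

**Theorem 2.2.** *Assume (A1)–(A5) and (W1)–(W2). Let $u_0\in L^{\beta+2}(\Omega,\mathcal F_0;H)$ and $T,\eta,\lambda,\alpha>0$ be arbitrary. For every sufficiently small $q>0$ there are $z\in C_c^\infty((0,T);V)$ and $a_k\ge0$ with $\sum a_k=1$ such that the tracking cost (2.2) with*
$$R=qI+\sum_ka_kP_k$$
*has no optimal control.*

**Proof:** Apply the product rule to $h(t)(u_\Phi(t),e_m)$ and take expectations. Since $h(0)=h(T)=0$, (W1) and (1.3) give, for all $\Phi\in\mathcal U$,
$$\Big|\mathbb E\int_0^T\big[h\,(\phi_\Phi,e_m)-(\mu h-h')(u_\Phi,e_m)\big]dt\Big|\le bC_0\varepsilon_m . \tag{2.4}$$
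Let $q\le\gamma/(8C_0)$. By Lemmas 2.3 and 2.4 we can fix $m$ such that
$$2bC_0\varepsilon_m\le\frac\gamma8,\qquad\inf_{\Phi\in\mathcal U}\mathbb E\int_0^T\|\phi_\Phi-he_m\|^2dt\ge\frac{3\gamma}4,\qquad\sup_{n>m}\mathbb E\int_0^T|g_{m,n}-h|^2dt\le\frac\gamma8 .$$
Put $z=q^{-1}(\mu h-h')e_m$ and
$$J_k(\Phi)=\mathbb E\int_0^T\big[q\|u_\Phi\|^2+q\|\phi_\Phi\|^2+(P_k\phi_\Phi,\phi_\Phi)-2q(z,u_\Phi)+h^2\big]dt .$$
These functions are uniformly bounded on $\mathcal U$. They increase to the function $J_\infty$ obtained by replacing $P_k$ with $I$. By (2.4),
$$J_\infty(\Phi)\ge\mathbb E\int_0^T\|\phi_\Phi-he_m\|^2dt-\frac\gamma8\ge\frac{5\gamma}8 .$$

For $\phi=g_{m,n}e_m+be_n$ we have $(P_k\phi,\phi)\le g_{m,n}^2+3b^2\|P_ke_n\|$. Using (2.4) again,
$$J_k(\Phi_{m,n})\le qC_0+\frac\gamma8+\mathbb E\int_0^T|g_{m,n}-h|^2dt+3b^2T\|P_ke_n\| .$$
For fixed $k$, the sequence $(P_ke_n)_n$ is relatively compact and weakly null, so it tends to zero. Hence $\inf J_k\le3\gamma/8$ for every $k$.

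By Lemma 2.5, some convex combination $\sum a_kJ_k$ has no minimizer. It differs from (2.2) by a constant. $\Box$

For the rest of the section we consider the *self-adjoint case*:
$$A=-L,\qquad L\ge0\text{ self-adjoint on }H,\qquad V=D(L^{1/2})\text{ with the graph norm}.$$
Conditions (A1)–(A4) hold with $\beta=0$. Up to equivalence of norms, every Gelfand triple of Hilbert spaces arises in this way.

We use two standard facts. The embedding $V\subset H$ is compact if and only if the essential spectrum of $L$ is empty. By Weyl's criterion, $\mu$ lies in the essential spectrum if and only if $\|(L-\mu)e_n\|\to0$ for some orthonormal sequence $(e_n)$ in $D(L)$.

**Theorem 2.3.** *In the self-adjoint case, fix an additive noise satisfying (A5), an initial state $u_0\in L^2(\Omega,\mathcal F_0;H)$, and $T,\eta,\lambda,\alpha>0$. The following are equivalent:*

1. *the embedding $V\subset H$ is compact;*
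2. *every cost (2.1) has an optimal control;*
3. *every tracking cost (2.2) has an optimal control.*

**Proof:** Theorem 2.1 gives (1)⇒(2), and (2)⇒(3) is clear. If (1) fails, take $\mu$ and $(e_n)$ from Weyl's criterion. The sequence is bounded in $V$, and
$$\langle Av,e_n\rangle+\mu(v,e_n)=(v,(\mu-L)e_n),\qquad A(v+\xi)-Av+\mu\xi=(\mu-L)\xi .$$
Thus (W1) and (W2) hold, and (3) fails by Theorem 2.2. $\Box$

The weight $R$ in Theorem 2.2 makes a distant clock cheaper than a nearby one. We now show that existence can fail without any such incentive. Assume that $L$ has no eigenvalues, $\Xi=0$ and $u_0=0$. Fix any $q>0$ and consider
$$\mathcal J(\Phi)=\int_0^T\big(\|\phi_\Phi\|^2+q\|u_\Phi-z\|^2\big)dt+q\|u_\Phi(T)-z_T\|^2 . \tag{2.5}$$
The idea is that the most efficient clock would have to be an eigenvector of $L$.

Put $\nu_0(t)=t(T-t)$. Let $\mathcal E$ be the Hilbert space of functions $\psi\in H^1_{\rm loc}(0,T)$ with $\|\psi\|_{\mathcal E}^2=\int_0^T(\psi^2+\nu_0\psi'^2)dt<\infty$. Its unit ball is locally equicontinuous and satisfies $\psi^2\le C(1+|\log\nu_0|)$. Hence $\mathcal E\subset L^2(0,T)$ is compact.

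For $\mu\ge0$ and $\psi\in\mathcal E$, write now $y=G_\mu\psi$ and set
$$\mathcal A_\mu(\psi)=\int_0^T(\psi^2+qy^2)dt+qy(T)^2,\qquad \mathcal B_\mu(\psi)=\int_0^T\nu_0\,(\alpha y'^2-\psi'^2)dt .$$
These forms measure the cost and the benefit of a clock at the point $\mu$ of the spectrum.

**Lemma 2.6.** *The number*
$$\Lambda=\sup\{\mathcal B_\mu(\psi):\mu\in\sigma(L),\ \psi\in\mathcal E,\ \mathcal A_\mu(\psi)=1\}$$
*is positive and finite. It is attained at a pair $(\mu_*,\psi_*)$ with $\psi_*\in C^\infty(\mathbb T)$. The form $Q_\mu=\mathcal A_\mu-\Lambda^{-1}\mathcal B_\mu$ is nonnegative for all $\mu\in\sigma(L)$, and positive definite for all but countably many of them.*

**Proof:** Let $D_\mu\psi=y'=\psi-\mu G_\mu\psi$. The identity
$$\int_0^T\psi^2dt=\int_0^Ty'^2dt+\mu y(T)^2+\mu^2\int_0^Ty^2dt$$
shows that $D_\mu$ is a contraction on $L^2(0,T)$. As $\mu\to\infty$, the kernel $\mu e^{-\mu t}$ is an approximate identity, so $D_\mu\to0$ strongly. By compactness, $\|D_\mu\|_{\mathcal E\to L^2}\to0$.

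Constant functions show that $\Lambda>0$, and the contraction property gives $\Lambda\le\alpha T^2$. Let $(\mu_j,\psi_j)$ be a maximizing sequence with $\mathcal B_{\mu_j}(\psi_j)\ge\Lambda/2$. Then $(\psi_j)$ is bounded in $\mathcal E$. The sequence $(\mu_j)$ is also bounded, since $\alpha T^2\|D_{\mu_j}\psi_j\|^2_{L^2}\ge\Lambda/2$. Along a subsequence, $\mu_j\to\mu_*\in\sigma(L)$, and $\psi_j\to\psi_*$ weakly in $\mathcal E$ and strongly in $L^2$. Then $\mathcal A_{\mu_*}(\psi_*)=1$ and $\mathcal B_{\mu_*}(\psi_*)\ge\Lambda$, so the supremum is attained. The definition of $\Lambda$ gives $Q_\mu\ge0$ on $\sigma(L)$.

To prove smoothness, put $\nu=\nu_0/\Lambda$, $G=G_{\mu_*}$ and $y_*=G\psi_*$. Since $Q_{\mu_*}\ge0$ vanishes at $\psi_*$, we have $\int_0^T\nu\psi_*'\chi'dt=\int_0^Tf\chi\,dt$ for all $\chi\in\mathcal E$. Here
$$f=-\psi_*-qG^*y_*-qy_*(T)e^{-\mu_*(T-t)}+\alpha(I-\mu_*G^*)(\nu y_*'),$$
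and $G^*\chi(t)=\int_t^Te^{-\mu_*(s-t)}\chi(s)ds$. Testing with $\chi\in C^1(\mathbb T)$ gives
$$\nu(t)\psi_*'(t)=-\int_0^tf\,ds=\int_t^Tf\,ds .$$
As $f\in L^2$, we get $|\psi_*'|\le C\nu^{-1/2}$, so $\psi_*\in C(\mathbb T)$. If $\psi_*\in C^k(\mathbb T)$, then $f\in C^k(\mathbb T)$. The formula $t^{-1}\int_0^tf\,ds=\int_0^1f(at)\,da$ and its analogue at $T$ then give $\psi_*'\in C^k(\mathbb T)$. Hence $\psi_*\in C^\infty(\mathbb T)$.

Finally, give $\mathcal E$ the equivalent inner product $\int_0^T(\psi\chi+\nu\psi'\chi')dt$. Then $Q_\mu$ is represented by $I+M_\mu$, where $M_\mu$ represents the form
$$q\int_0^Ty^2dt+qy(T)^2-\alpha\int_0^T\nu y'^2dt .$$
This form is bounded on $L^2$, so $M_\mu$ is compact. After complexification, $M_\mu$ is entire in $\mu$. Moreover $\|M_\mu\|\to0$ as $\mu\to+\infty$, because $\|G_\mu\|_{L^2\to C(\mathbb T)}\le(2\mu)^{-1/2}$ and $\|D_\mu\|_{\mathcal E\to L^2}\to0$.

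By the analytic Fredholm theorem [9, Theorem VI.14], $I+M_\mu$ is invertible either nowhere or outside a discrete subset of $\mathbb C$. The second alternative must hold. Since a nonnegative invertible operator is positive definite, the last assertion follows. $\Box$

We keep the notation $\nu=\nu_0/\Lambda$ and $y_*=G_{\mu_*}\psi_*$. Next we construct a trajectory which, together with this clock, saturates the differential form of (1.2) at every time.

**Lemma 2.7.** *There are $r>0$, a closed $L$-invariant subspace $H_0\subset D(L)$, and $\bar u,\bar\phi\in C^\infty(\mathbb T;H_0)$ with $\bar u'=-L\bar u+\bar\phi$ and $\bar u(0)=0$, with the following property. The curves $Y=(\bar u,ry_*)$ and $F=(\bar\phi,r\psi_*)$ in $H\times\mathbb R$ satisfy $\|F(0)\|^2\le\eta$ and, for all $t,s\in\mathbb T$,*
$$\|F'(t)\|^2=\lambda+\alpha\|Y'(t)\|^2, \tag{2.6}$$
$$\|F(t)-F(s)\|^2\le\lambda|t-s|^2+\alpha\|Y(t)-Y(s)\|^2 . \tag{2.7}$$

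**Proof:** Let $H_0$ be a nonzero spectral subspace of $L$ corresponding to a bounded interval. It is infinite dimensional because $L$ has no eigenvalues. Take orthonormal $f_1,f_2\in H_0$ and the unit speed circle
$$\Gamma(\vartheta)=r\cos(\vartheta/r)f_1+r\sin(\vartheta/r)f_2 .$$
In $H_0\times\mathbb R$, with zero initial data, solve
$$\bar u'=-L\bar u+\Gamma(\vartheta),\qquad \vartheta'=\Big(\lambda+\alpha\|\Gamma(\vartheta)-L\bar u\|^2+r^2\big(\alpha (y_*')^2-(\psi_*')^2\big)\Big)^{1/2}.$$
For small $r$ the radicand is at least $\lambda/2$, so the vector field is smooth and Lipschitz on bounded sets. Since $\|\bar u\|\le rT$, the solution exists on all of $\mathbb T$.

Put $\bar\phi=\Gamma(\vartheta)$. Then (2.6) holds, and $\|F(0)\|^2=r^2(1+\psi_*(0)^2)\le\eta$ for small $r$. With constants independent of small $r$,
$$\sqrt{\lambda/2}\le\vartheta'\le C,\qquad\|Y'\|\le Cr,\qquad\|Y''\|\le C .$$

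To prove (2.7), fix $s<t$ and put $\tau=t-s$. For a smooth curve $Z$ in a Hilbert space, let
$$\mathcal D(Z)=\tau\int_s^t\|Z'\|^2da-\|Z(t)-Z(s)\|^2=\frac12\int_s^t\!\!\int_s^t\|Z'(a)-Z'(a')\|^2da\,da' .$$
By (2.6), inequality (2.7) is equivalent to $\mathcal D(F)\ge\alpha\mathcal D(Y)$. The bounds on $Y'$ and $Y''$ give
$$\mathcal D(Y)\le C\tau^2\min(\tau,r)^2 .$$
Put $\Theta=\vartheta(t)-\vartheta(s)\ge\sqrt{\lambda/2}\,\tau$. The Cauchy–Schwarz inequality and the bound $x^2-\sin^2x\ge cx^2\min(x,1)^2$ for $x\ge0$ give
$$\mathcal D(F)\ge\mathcal D(\bar\phi)\ge\Theta^2-4r^2\sin^2\frac\Theta{2r}\ge\frac c{r^2}\,\tau^2\min(\tau,r)^2 .$$
Thus (2.7) holds for all $s,t$ once $r$ is small enough. $\Box$

**Theorem 2.4.** *In the self-adjoint case, suppose that $L$ has no eigenvalues, $\Xi=0$ and $u_0=0$. For all $q,T,\eta,\lambda,\alpha>0$ there are $z\in C^\infty(\mathbb T;V)$ and $z_T\in V$ such that the cost (2.5) has no optimal control.*

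**Proof:** For any Lipschitz curve $\phi:\mathbb T\to H$, let $u(t)=\int_0^te^{-(t-s)L}\phi(s)ds$ and define
$$Q(\phi)=\int_0^T\Big(\|\phi\|^2+q\|u\|^2+\nu\big(\|\phi'\|^2-\alpha\|u'\|^2\big)\Big)dt+q\|u(T)\|^2,$$
$$\Sigma(\phi)=\int_0^T\nu\big(\lambda+\alpha\|u'\|^2-\|\phi'\|^2\big)dt .$$

By the spectral theorem we may take $H=L^2(\mathfrak m)$, with $L$ acting as multiplication by a function $\ell$ with values in $\sigma(L)$. For a.e. $\zeta$ we have $\phi(\cdot,\zeta)\in H^1(0,T)$ and $u(\cdot,\zeta)=G_{\ell(\zeta)}\phi(\cdot,\zeta)$. Since each $D_\mu$ is a contraction, $u'\in L^2(\mathbb T;H)$, and
$$Q(\phi)=\int Q_{\ell(\zeta)}\big(\phi(\cdot,\zeta)\big)\,\mathfrak m(d\zeta).$$
As $L$ has no eigenvalues, the preimage under $\ell$ of a countable set is null. Lemma 2.6 therefore gives
$$Q(\phi)>0\quad\text{whenever }\phi\ne0 . \tag{2.8}$$

We now choose the target. With $\bar u,\bar\phi$ from Lemma 2.7, put
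$$p=\bar\phi-(\nu\bar\phi')',\qquad z=\bar u+\frac1q\big(Lp-p'+\alpha(\nu\bar u')'\big),\qquad z_T=\bar u(T)+\frac1q\,p(T).$$
Integrate by parts, using $\nu(0)=\nu(T)=0$, $\phi=u'+Lu$ and $u(0)=0$. The bilinear form of $Q$ then satisfies
$$Q(\bar\phi,\phi)=q\int_0^T(z,u)\,dt+q\,(z_T,u(T)).$$
Write $J(\phi)$ for the right side of (2.5), evaluated at $\phi$ and $u$. Expanding the squares gives
$$J(\phi)=J_*+Q(\phi-\bar\phi)+\Sigma(\phi), \tag{2.9}$$
where $J_*$ does not depend on $\phi$. By (2.6),
$$\Sigma(\bar\phi)=-r^2\Lambda^{-1}\mathcal B_{\mu_*}(\psi_*)=-r^2,\qquad\text{so that}\qquad J(\bar\phi)=J_*-r^2 .$$

*Every admissible control costs more than $J_*$.* Let $\Phi\in\mathcal U$, $u=u_\Phi$ and $\phi=\phi_\Phi$. We have $\|u(\tau)\|\le C\tau$ and
$$u(t+\tau)-u(t)=e^{-tL}u(\tau)+\int_0^te^{-(t-s)L}\big(\phi(s+\tau)-\phi(s)\big)ds .$$
By (1.2) and Gronwall's lemma, $u$ and $\phi$ are Lipschitz. Then (1.2) gives $\|\phi'\|^2\le\lambda+\alpha\|u'\|^2$ a.e. Hence $\Sigma(\phi)\ge0$, and in particular $\phi\ne\bar\phi$. By (2.8) and (2.9), $\mathcal J(\Phi)>J_*$.

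*The infimum equals $J_*$.* By (2.7) and Kirszbraun's theorem, there is a map $g:\mathbb R\times(H\times\mathbb R)\to H\times\mathbb R$ with $g(t,Y(t))=F(t)$ which is 1-Lipschitz for the norm $(\lambda t^2+\alpha\|\cdot\|^2)^{1/2}$. In particular, $g(0,0)=F(0)$.

Since $L$ has no eigenvalues, $\mu_*$ lies in its essential spectrum. Take an orthonormal sequence with $\|(L-\mu_*)e_n\|\to0$. Let $I_n:H\to H\times\mathbb R$ be the isometry $I_nx=(x-(x,e_n)e_n,(x,e_n))$. Its adjoint is the contraction $I_n^*(x,a)=x-(x,e_n)e_n+ae_n$. Thus
$$\Phi_n(t,x)=I_n^*\,g(t,I_nx)$$
belongs to $\mathcal U$.

Put $v_n=\bar u+ry_*e_n$. Then $I_nv_n\to Y$ pointwise and boundedly, so $\Phi_n(t,v_n)-\bar\phi-r\psi_*e_n\to0$ in $L^2(\mathbb T;H)$. Also
$$v_n'+Lv_n=\bar\phi+r\psi_*e_n+ry_*(L-\mu_*)e_n .$$
By Lemma 2.1, $u_{\Phi_n}-v_n\to0$ in $L^2(\mathbb T;H)$ and at time $T$. Consequently $\phi_{\Phi_n}-\bar\phi-r\psi_*e_n\to0$ in $L^2(\mathbb T;H)$. Since $e_n\rightharpoonup0$, the cross terms in the cost vanish in the limit, and
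$$\mathcal J(\Phi_n)\to J(\bar\phi)+r^2\mathcal A_{\mu_*}(\psi_*)=J_* .$$
The infimum is therefore $J_*$, and it is not attained. $\Box$

**Remark 2.1.** In the self-adjoint case with additive noise, the costs (2.2) and (2.5) are continuous, coercive and strictly convex functions of the control process. Each has a unique minimizer among all adapted square integrable processes. Nonexistence is thus caused by the feedback constraint (1.2).

**Remark 2.2.** The coefficients $a_k$ in Theorem 2.2 are not explicit. Theorem 2.4 has constant weights, but it is proved only without noise. We do not know whether it remains true for nondegenerate noise.

## 3 Examples

In all the examples we define $P_k$ by $(P_kv,v)=\int_{|x|<k}|v|^2dx$. These operators are compact from $V$ to $H$ by Rellich's theorem. The cost in Theorem 2.2 then takes the form
$$\mathbb E\int_0^T\!\!\int\Big(q\,|u_\Phi(t,x)-z(t,x)|^2+\varrho(|x|)\,|\phi_\Phi(t,x)|^2\Big)dx\,dt, \tag{3.1}$$
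where $\varrho$ is nonincreasing and $q\le\varrho\le1+q$.

**Example 3.1** (Stochastic heat equation). *Let $\mathcal O\subset\mathbb R^d$ be open and nonempty. Consider*
$$du=(\Delta u+\Phi(t,u))dt+\Xi(t)\,dW$$
*with Dirichlet boundary conditions and additive noise satisfying (A5). Every cost (3.1) has an optimal control if and only if $H_0^1(\mathcal O)\subset L^2(\mathcal O)$ is compact. In particular, existence fails on the whole space, on exterior domains and on infinite cylinders. If $\mathcal O=\mathbb R^d$, $\Xi=0$ and $u_0=0$, it also fails for a cost (2.5).*

**Proof:** The equivalence follows from the proof of Theorem 2.3. Each listed domain contains infinitely many disjoint balls of equal radius, so its embedding is not compact. The Laplacian on $\mathbb R^d$ has no eigenvalues, so Theorem 2.4 gives the last assertion. $\Box$

In the next three examples, $H=L^2(\mathbb R^d)$ and $V=H^1(\mathbb R^d)$. Choose $e\in C_c^\infty(\{1<|x|<2\})$ with $\|e\|=1$, and put
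$$\mu=0,\qquad e_n(x)=2^{-nd/2}e(2^{-n}x).$$
These functions are orthonormal, and
$$\|\nabla e_n\|\to0,\qquad\|e_n\|_{L^s}\to0\quad(2<s\le\infty). \tag{3.2}$$

The noise may be any additive noise satisfying (A5). It may also have the form $\sum_k\sigma_k(x)g(u)\,dW_k$, with $g$ Lipschitz and $\sum_k\sigma_k^2\in L^1\cap L^\infty$. In the second case (A5) holds and $\|\Xi(v+\xi)-\Xi(v)\|_2\le C\|\xi\|_{L^\infty}$. Thus the noise satisfies (W2) in both cases, and only the drift remains to be checked. Condition (A1) is clear in each example.

**Example 3.2** (Stochastic reaction-diffusion equation). *Let $A(v)=\Delta v-|v|^{s-2}v$ with $2<s\le2+2/d$. Then some cost (3.1) has no optimal control.*

**Proof:** Conditions (A2) and (A3) follow from the monotonicity of $|v|^{s-2}v$. With $a=d(s-2)/2\le1$, the Gagliardo–Nirenberg inequality gives
$$\big\||v|^{s-1}\big\|\le C\|\nabla v\|^a\|v\|^{s-1-a}.$$
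This proves (A4) with $\beta=2s-2$, and also $\|v\|_{L^s}^{s-1}\le1+\|v\|\,\||v|^{s-1}\|\le CN(v)$. By Hölder's inequality and the embedding $V\subset L^s$,
$$|\langle A(v),e_n\rangle|\le\|\nabla v\|\|\nabla e_n\|+\|v\|_{L^s}^{s-1}\|e_n\|_{L^s},$$
$$\|A(v+\xi)-A(v)\|_{V'}\le\|\nabla\xi\|+C(\|v\|_{L^s}+\|\xi\|_{L^s})^{s-2}\|\xi\|_{L^s}.$$
Now (3.2) gives (W1) and (W2), and Theorem 2.2 applies. $\Box$

**Example 3.3** (Stochastic nonlocal equation). *Let $A(v)=a\big((v,\zeta)\big)\Delta v$, where $\zeta\in H$ and $a$ is Lipschitz and lies between two positive constants. Then some cost (3.1) has no optimal control.*

**Proof:** With $v=v_1-v_2$,
$$\langle A(v_1)-A(v_2),v\rangle\le-(\inf a)\|\nabla v\|^2+C\|v\|\|\nabla v_2\|\|\nabla v\| .$$
Young's inequality gives (A2) with $\beta=0$, and (A3) and (A4) are immediate. Furthermore,
$$|\langle A(v),e_n\rangle|\le C\|\nabla v\|\|\nabla e_n\|,\qquad\|A(v+\xi)-A(v)\|_{V'}\le C\|\nabla\xi\|+C|(\xi,\zeta)|\,\|\nabla v\| .$$
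By (3.2) and $e_n\rightharpoonup0$, conditions (W1) and (W2) hold. $\Box$

**Example 3.4** (Stochastic semilinear equation). *Let $A(v)=\Delta v+\sum_{i=1}^df_i(v)\partial_iv$, where the $f_i$ are bounded and Lipschitz and $d\ge1$. Then some cost (3.1) has no optimal control.*

**Proof:** Write $A(v)=\Delta v+\operatorname{div}F(v)$, where $F_i'=f_i$ and $F(0)=0$. Since $F$ is Lipschitz, integration by parts gives (A2)–(A4) with $\beta=0$. It also gives $|\langle A(v),e_n\rangle|\le C\|v\|_V\|\nabla e_n\|$. From the original form of $A$,
$$\|A(v+\xi)-A(v)\|_{V'}\le C\|\nabla\xi\|+C\|\xi\|_{L^\infty}\|\nabla v\| .$$
Conditions (W1) and (W2) follow from (3.2). $\Box$

**Example 3.5** (Stochastic Navier–Stokes equation). *For the Navier–Stokes equation on $\mathbb R^2$ with additive noise satisfying (A5), some cost (3.1) has no optimal control.*

**Proof:** Let $H$ be the space of divergence free fields in $L^2(\mathbb R^2;\mathbb R^2)$, let $V=H\cap H^1$, and put
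$$\langle A(v),w\rangle=-(\nabla v,\nabla w)+(v\otimes v,\nabla w).$$
Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|\nabla v\|$ gives (A1)–(A4) with $\beta=2$, as in [6, Remark 1.1 and Example 3.3]. Define $e_n$ as above, starting from a divergence free field $e$. Then
$$|\langle A(v),e_n\rangle|\le(\|\nabla v\|+\|v\|_{L^4}^2)\|\nabla e_n\|,$$
$$\|A(v+\xi)-A(v)\|_{V'}\le\|\nabla\xi\|+(2\|v\|_{L^4}+\|\xi\|_{L^4})\|\xi\|_{L^4}.$$
By (3.2), conditions (W1) and (W2) hold with $\mu=0$, and Theorem 2.2 applies. $\Box$
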